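# Sample Complexity of Matrix Completion under Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained matrix completion estimates the state of a physical system by minimizing the nuclear norm subject to $m$ randomly sampled entries and $h$ linear equations supplied by the physics. In power systems these equations have right-hand side zero. We ask how many samples such homogeneous equations can replace. For an $n\times n$ matrix $M$ of rank $r$, order $rn$ generic homogeneous equations determine $M$ up to scale, so one nonzero sample identifies it. We prove that nuclear norm minimization needs far more. If $M$ is evenly spread and $h\gg rn$, there is a sharp threshold at $m=\kappa\rho(n^2-h)/n$, where $\rho=\|M\|_*^2/\|M\|_F^2$ and $\kappa$ is an explicit function of $h/n^2$. Above the threshold the estimate is exactly $M$, and below it the estimate tends to zero. The threshold stays at $4\rho n$ throughout the range $rn\ll h\ll n^2$. We also treat rectangular matrices and deterministic constraints, and we prove an asymptotically attained bound for constraints designed with knowledge of $M$.

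## I. Introduction

A distribution grid has many state variables and few meters. Donti et al. [1] proposed to arrange the variables in a matrix and to fill in the unmeasured entries by nuclear norm minimization, with linear power-flow equations added as constraints. Comden, Colombino, Bernstein and Liu [2] began the study of the *sample complexity* of this method, that is, the number of random entries needed for exact recovery. They showed that it drops when the constraints nearly cover the tangent space at the unknown matrix.

The theory in [2] allows arbitrary right-hand sides. However, every linear equation in its power system model has right-hand side zero: power balance, Kirchhoff's current law, Ohm's law and the linearized voltage drop. We call any homogeneous linear constraint a *conservation law*. Such a law cannot distinguish a state from its multiples, and the nuclear norm prefers small multiples.

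This paper asks how many samples conservation laws can save. Counting unknowns suggests that homogeneity costs one sample, which fixes the scale. We show that for a well-conditioned matrix the cost is typically of the order of all its degrees of freedom.

Our contribution has two parts. For generic conservation laws, we find the sample complexity with its exact constant and show that the transition is all-or-nothing (Theorem 1). We also give its order at every size and rank (Theorem 2). These bounds have no logarithmic factor, whereas the optimal rate without constraints has one [4]–[6]. For deterministic laws, we give conditions under which the same constant appears (Theorem 3), and we bound what any choice of laws can achieve (Theorem 4). We are not aware of an earlier sharp threshold for this problem, or of a lower bound valid for all conservation laws.

## II. Motivational Example

Take an $r\times r$ Hadamard matrix and replace each entry by a constant block of size $n/r$, where $\log n\ll r\ll n/\log n$. The resulting matrix $M=U\Sigma V^\top$ has rank $r$, equal nonzero singular values and the smallest possible coherence. Without constraints it needs order $rn\log n$ samples, because every row of every block must be sampled. That many also suffice [5], [6].

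Inhomogeneous constraints can remove almost all of this cost. With order $rn$ Gaussian constraints, no samples are needed [7]. Even the single constraint $\langle UV^\top,X\rangle=\|M\|_*$ forces every minimizer to be constant on the blocks (see Section IV-G), and then $O(r^2\log r)$ samples suffice.

Conservation laws behave differently. By Theorem 4, no choice of $n/r$ of them raises the probability of recovery above $2m/(rn)$. By Theorem 1, $h$ generic ones leave a threshold of $(4+o(1))rn$ samples whenever $rn\ll h\ll n^2$. Even $n^2/4$ generic ones leave a threshold of about $1.6\,rn$. In the last two cases a single sample determines $M$ among matrices of rank $r$.

## III. Problem Formulation

*Notation.* Matrices are real and of size $n_1\times n_2$, with $n_1\ge n_2$ and $N=n_1n_2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The orthogonal projection onto a space $\mathcal X$ is $\mathcal P_{\mathcal X}$, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We write "w.h.p." for "with probability tending to one", and $o_P(1)$ for a quantity that tends to zero in probability.

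### A. Conservation Laws

Let $M=U\Sigma V^\top$ be the compact singular value decomposition of a matrix of rank $r$, normalized so that $\|M\|_F=1$. Suppose that $\langle A^{(l)},M\rangle=0$ for linearly independent matrices $A^{(1)},\dots,A^{(h)}$. Let $\mathcal Q\subseteq M^\perp$ be their span, and put

$$d=N-h=\dim\mathcal Q^\perp,\qquad \mathcal K=\mathcal Q^\perp\cap M^\perp .$$

**Definition 1.** The constraints are *generic* if $\mathcal Q$ is a uniformly random $h$-dimensional subspace of $M^\perp$.

Gaussian constraints conditioned to be satisfied by $M$ are generic in this sense.

### B. Nuclear Norm Minimization

Let $\Omega$ be a uniformly random set of $m\ge1$ locations, independent of $\mathcal Q$. The program of [2] becomes

$$\min_X\ \|X\|_*\quad\text{s.t.}\quad \mathcal P_\Omega X=\mathcal P_\Omega M,\quad X\in\mathcal Q^\perp. \tag{1}$$

We want to know for which $m$ the matrix $M$ is its unique solution.

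**Remark 1.** The reduced sample bound of [2, Corollary 2] requires $\nu_{\mathcal Q^\perp}:=\|\mathcal P_{\mathcal Q^\perp}(UV^\top)\|_F^2/r<1/(16r)$. Conservation laws never satisfy this. Indeed, $M$ is a unit vector of $\mathcal Q^\perp$, so $\nu_{\mathcal Q^\perp}\ge\langle UV^\top,M\rangle^2/r\ge1/r$.

## IV. Main Results on Sample Complexity

### A. Effective Rank and the Threshold Constant

**Definition 2.** The *effective rank* and the *spikiness* of $M$ are

$$\rho=\|M\|_*^2\in[1,r],\qquad \alpha=\sqrt N\max_{i,j}|M_{ij}|\ge1 .$$

The sharp results concern sequences of matrices whose weight is evenly spread.

**Assumption 1.** We have $n_2/n_1\to\gamma\in[0,1]$ and $r=o(n_2)$. Uniformly, the rows of $M$ have squared norm $(1+o(1))/n_1$ and the columns have squared norm $(1+o(1))/n_2$. Moreover, $\alpha^2\log n_1=o(\rho n_1/n_2)$.

For a matrix with entries $\pm N^{-1/2}$, the last two sentences only require $\rho n_1/n_2\gg\log n_1$. In particular, rank one is allowed for tall matrices.

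Let $s\ge0$ be a random variable such that $s^2$ has the Marchenko–Pastur law with ratio $\gamma$ and mean one. Its support is $[1-\sqrt\gamma,1+\sqrt\gamma]$. For $\theta\in(0,1)$, let $\tau\in(0,1+\sqrt\gamma)$ be the unique solution of

$$\mathbb E\,[s(s-\tau)_+]=\theta ,$$

and set

$$f_1=\mathbb E(s-\tau)_+,\qquad f_2=\mathbb E(s-\tau)_+^2=\theta-\tau f_1,\qquad x(\theta)=\sqrt{\theta\tau/f_1}. \tag{2}$$

Since $\tau\le\theta/f_1\le1+\sqrt\gamma$, the value $x(0)=1+\sqrt\gamma$ makes $x$ continuous on $[0,1)$. Define

$$\kappa(\gamma,\theta)=\frac{x(\theta)^2}{1-\theta}\quad(0\le\theta<1),\qquad \kappa(\gamma,1)=\frac1{(\mathbb Es)^2}.$$

### B. Generic Constraints

**Theorem 1.** *Let $M$ satisfy Assumption 1. Let the constraints be generic, with $h/(rn_1)\to\infty$ and $h/N\to\theta\in[0,1]$. Put*

$$m_*=\kappa(\gamma,\theta)\,\frac{\rho\,(N-h)}{n_2}.$$

*If $\theta=1$, assume also that $m_*/\alpha^2\to\infty$. Fix $\varepsilon\in(0,1)$.*

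*(a) If $m\ge(1+\varepsilon)m_*$, then w.h.p. $M$ is the unique solution of (1).*

*(b) If $m\le(1-\varepsilon)m_*$, then w.h.p. every solution $X$ of (1) has $\|X\|_F=O(\sqrt{rn_1/h})=o(1)$.*

Thus the relative error falls from $1-o(1)$ to exactly zero at $m_*$. The next theorem does not use Assumption 1.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are constants $c,C>0$ with the following property. For any $M$ and generic constraints with $h\ge Crn_1$, each statement below holds with probability at least $1-\varepsilon$.*

*(a) The only matrices of rank at most $r$ in $\mathcal Q^\perp$ are the multiples of $M$.*

*(b) If $m\ge C\alpha^2(1+\rho d/n_2)$, then $M$ is the unique solution of (1).*

*(c) If $m\le c\rho d/n_2$, then every solution of (1) has Frobenius norm at most $\varepsilon$.*

**Remark 2.** Without constraints, the success of nuclear norm minimization depends on $M$ only through its singular vectors. Here the singular values enter through $\rho$.

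### C. Deterministic Constraints

We attach two numbers to $\mathcal Q$:

$$\ell=\max_{i,j}\|\mathcal P_{\mathcal Q}(e_ie_j^\top)\|_F^2,\qquad \eta=3\sqrt r\,\sup_{0\ne H\in\mathcal K}\frac{\|H\|_F}{\|H\|_*},$$

with $\eta=0$ if $\mathcal K=\{0\}$. The first is small when no constraint concentrates on one entry. The second is small when $\mathcal K$ contains no matrix of effective rank comparable to $r$.

**Theorem 3.** *Let $M$ satisfy Assumption 1, let $\mathcal Q\subseteq M^\perp$ be deterministic, and put $m_0=\rho(\sqrt{n_1}+\sqrt{n_2})^2$. Fix $\varepsilon\in(0,1)$.*

*(a) If $\eta\to0$ and $m\ge(1+\varepsilon)m_0$, then w.h.p. $M$ is the unique solution of (1).*

*(b) If $\ell=O(1/\log n_1)$ and $m\le(1-\varepsilon)m_0$, then w.h.p. $M$ is not a solution of (1).*

Finally, we allow arbitrary conservation laws, including ones designed for $M$. Let

$$q(k)=1-\binom{N-k}{m}\Big/\binom Nm\le\frac{mk}{N}$$

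be the probability that $\Omega$ meets a given set of $k$ locations.

**Theorem 4.** *For every $M$ and every $h$-dimensional space $\mathcal Q\subseteq M^\perp$,*

$$\mathbb P\{M\text{ solves (1)}\}\le q(h)+\frac{m}{\rho n_1}. \tag{3}$$

*Conversely, let $h<N$ and $k=h+1-r(r+1)/2\ge1$, and suppose that $M$ has at least $k$ nonzero entries. Then for some such $\mathcal Q$, the matrix $M$ is the unique solution with probability at least $q(k)$.*

Success with probability $1/2$ therefore always requires $m\ge\frac14\min\{\rho n_1,\,N/h\}$. If $r^2+n_2/\rho\ll h\ll N$ and $M$ has at least $h$ nonzero entries, the two bounds agree. The best achievable success probability at $m\sim tN/h$ then tends to $1-e^{-t}$.

### D. Proof of Theorem 1

The proof compares $M$ with the cheapest feasible matrix orthogonal to it. Define

$$\phi=\min\{\|H\|_*:\ H\in\mathcal K,\ \mathcal P_\Omega H=\mathcal P_\Omega M\},$$

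and let $\psi$ be the same minimum for the Frobenius norm. Both are infinite if the set is empty, and both are nondecreasing in $\Omega$. If $\phi<\sqrt\rho$, then $M$ does not solve (1).

Put $p=m/N$ and $w=\|\mathcal P_\Omega M\|_F^2$. We also use the Bernoulli model, in which each location is sampled independently with probability $p$. In both models

$$\mathbb Ew=p,\qquad \operatorname{Var}w\le p\sum_{i,j}M_{ij}^4\le p^2\alpha^2/m. \tag{4}$$

When $w>0$, let

$$\mathcal W=\{H\in M^\perp:\ \mathcal P_\Omega H=t(H)\,\mathcal P_\Omega M\text{ for some scalar }t(H)\}.$$

Its orthogonal complement is $\operatorname{span}(M)\oplus\mathcal D$, where $\mathcal D$ consists of the matrices supported on $\Omega$ and orthogonal to $M$. Set

$$S=\sqrt{n_2/p}\,(\mathcal P_\Omega M-pM),\qquad L=w\sqrt{n_2/p}.$$

Then

$$\langle S,H\rangle=t(H)\,L\qquad\text{for }H\in\mathcal W. \tag{5}$$

Let $G$ have independent $N(0,1/n_1)$ entries and be independent of $\Omega$ and $\mathcal Q$. We need four lemmas, which are proved in the Appendix.

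**Lemma 5.** *Suppose that $\eta\le1/2$. If $(1-\eta)\phi>\sqrt\rho$, then $M$ is the unique solution of (1). If $\phi\le(1-\varepsilon)\sqrt\rho$ with $\varepsilon\in(0,1)$, then every solution has $\|X\|_F\le2\eta/\varepsilon$.*

**Lemma 6.** *Let the constraints be generic, with $h\ge1$.*

*(a) With probability at least $1-e^{-h/16}$, we have $\|H\|_*\ge\frac18\sqrt{h/n_1}\,\|H\|_F$ on $\mathcal K$, and hence $\eta\le24\sqrt{rn_1/h}$.*

*(b) Fix $\Omega$ of size $m$ with $w>0$. If $w=1$ or $m\ge d$, then $\psi=\infty$ almost surely. Otherwise $\psi^2=w/((1-w)B)$, where*

$$\mathbb EB=\frac{d-m}{N-m}\le\frac dN,\qquad \operatorname{Var}B\le\frac{2(\mathbb EB)^2}{d-m}.$$

*(c) If $n_2\to\infty$, $n_2/n_1\to\gamma$ and $d=o(N)$, then $\|H\|_*=(\mathbb Es+o_P(1))\sqrt{n_2}\,\|H\|_F$ uniformly on $\mathcal K$.*

The next lemma is the main step. Its part (b) says that shrinking the singular values of $aG+bS$ leaves the sampled entries almost proportional to those of $M$.

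**Lemma 7.** *Let $M$ satisfy Assumption 1, and let $\Omega$ be Bernoulli with $p\asymp\rho/n_2$. Then $\|S\|\le1+\sqrt\gamma+o_P(1)$.*

*Fix $\vartheta\in(0,1)$, with its values $\tau,f_1,f_2$ from (2), and fix $a,b\ge0$ with $a^2+b^2=1$. Let $Z_\tau$ be obtained from $Z=aG+bS$ by replacing each singular value $\sigma$ by $(\sigma-\tau)_+$. Then:*

*(a) $n_2^{-1}\big(\|Z_\tau\|_*,\ \|Z_\tau\|_F^2,\ \langle G,Z_\tau\rangle,\ \langle S,Z_\tau\rangle\big)\to(f_1,\ f_2,\ \vartheta a,\ \vartheta b)$ in probability.*

*(b) $\|Z_\tau-\mathcal P_{\mathcal W}Z_\tau\|_F=o_P(\sqrt{n_2})$.*

*(c) $\|\mathcal P_{\mathcal Q}Z_\tau\|_F=o_P(\sqrt{n_2})$ for every deterministic $\mathcal Q$ with $\ell\to0$.*

**Lemma 8.** *Let the constraints be generic, with $N\to\infty$ and $h/N\to\theta$. Let $\mathcal C\subseteq M^\perp$ be a closed convex cone depending only on $\Omega$, and put*

$$\omega(\mathcal C)=\sup\{\langle G,H\rangle:\ H\in\mathcal C,\ \|H\|_F\le1\}.$$

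*Fix $\varepsilon>0$. If $\omega(\mathcal C)^2\le(\theta-\varepsilon)n_2$ w.h.p., then $\mathcal C\cap\mathcal K=\{0\}$ w.h.p. If $\omega(\mathcal C)^2\ge(\theta+\varepsilon)n_2$ w.h.p., then $\mathcal C\cap\mathcal K\ne\{0\}$ w.h.p.*

*Proof of Theorem 1.* By Lemma 6(a), w.h.p. $\eta\le24\sqrt{rn_1/h}=o(1)$. By Lemma 5 and the monotonicity of $\phi$, it suffices to prove that

$$\phi^2=(1+o_P(1))\,\rho\,m/m_*\qquad\text{whenever }m\asymp m_*. \tag{6}$$

Suppose first that $\theta=1$. Then $\alpha^2\ll m\ll d$. By (4) and Lemma 6(b), $\psi^2=(1+o_P(1))m/d$. Lemma 6(c) gives $\phi^2=(1+o_P(1))(\mathbb Es)^2n_2m/d$, which is (6).

Now let $\theta<1$, so that $p\asymp\rho/n_2\to0$. For any fixed $\varepsilon'>0$, a uniform sample can w.h.p. be placed between Bernoulli samples with rates $(1\pm\varepsilon')p$. We may therefore work in the Bernoulli model. By (4), $L=(1+o_P(1))\sqrt{pn_2}$, so (6) states that $L/\phi\to x(\theta)$ in probability.

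For $y>0$, define the closed convex cone

$$\mathcal C_y=\{H\in\mathcal W:\ y\|H\|_*\le\langle S,H\rangle\}.$$

Its nonzero elements have $t(H)>0$. Hence (5) gives

$$L/\phi\ge y\iff\mathcal C_y\cap\mathcal K\ne\{0\}. \tag{7}$$

*The case $y>x(\theta)$.* If $\theta=0$, then w.h.p. $y>\|S\|$, and so $\mathcal C_y=\{0\}$.

If $\theta>0$, apply Lemma 7 with $\vartheta=\theta$ and $b=\tau/y$. By (2),

$$a^2=1-\tau^2/y^2>1-\tau^2/x(\theta)^2=f_2/\theta>0 .$$

Since $\|Z-Z_\tau\|\le\tau$, every $H\in\mathcal C_y$ satisfies

$$a\langle G,H\rangle=\langle Z,H\rangle-b\langle S,H\rangle\le\langle Z,H\rangle-\tau\|H\|_*\le\langle Z_\tau,H\rangle .$$

Thus $\omega(\mathcal C_y)^2\le\|Z_\tau\|_F^2/a^2=(f_2/a^2+o_P(1))n_2$, and $f_2/a^2<\theta$. By Lemma 8, w.h.p. $\mathcal C_y\cap\mathcal K=\{0\}$.

*The case $y<x(\theta)$.* By continuity, choose $\vartheta\in(\theta,1)$ with $x(\vartheta)>y$. Let $\tau,f_1,f_2$ now correspond to $\vartheta$. Apply Lemma 7 with $b=\tau/x(\vartheta)$, so that $a^2=f_2/\vartheta$, and put $H=\mathcal P_{\mathcal W}Z_\tau$.

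We have $\|\cdot\|_*\le\sqrt{n_2}\,\|\cdot\|_F$, and w.h.p. $G$ and $S$ have bounded spectral norm. By Lemma 7(b), the limits in Lemma 7(a) therefore hold for $H$ as well. In probability,

$$\frac{\langle S,H\rangle}{\|H\|_*}\to\frac{\vartheta b}{f_1}=x(\vartheta)>y,\qquad \frac{\langle G,H\rangle}{\sqrt{n_2}\,\|H\|_F}\to\frac{\vartheta a}{\sqrt{f_2}}=\sqrt\vartheta .$$

So w.h.p. $H\in\mathcal C_y$, and $\omega(\mathcal C_y)^2\ge(\vartheta-o_P(1))n_2$. By Lemma 8, w.h.p. $\mathcal C_y\cap\mathcal K\ne\{0\}$.

Together with (7), the two cases prove (6). ∎

### E. Proof of Theorem 2

For large $C$, the event of Lemma 6(a) has probability at least $1-\varepsilon/4$ and gives $\eta\le\varepsilon/4$. We work on this event.

(a) Suppose that $zM+H$ has rank at most $r$, with $H\in\mathcal K$. Then $H$ has rank at most $2r$, so $\|H\|_*\le\sqrt{2r}\,\|H\|_F$. Since $\eta<1$, this forces $H=0$.

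(b) By Lemma 5, it suffices to show that $\phi>2\sqrt\rho$.

Suppose first that $h\ge N/2$. By (4), $w\ge p/2$ except with probability $4\alpha^2/m\le4/C$. Lemma 6(b) and Markov's inequality then give $\psi^2\ge\varepsilon m/(8d)$, except with further probability $\varepsilon/4$. For large $C$, Lemma 6(a) yields

$$\phi^2\ge\frac{n_2\psi^2}{128}\ge\frac{\varepsilon n_2m}{1024\,d}>4\rho .$$

Suppose next that $h<N/2$, so that $m\ge C\alpha^2\rho n_1/2$. We can couple $\Omega$ to contain a Bernoulli sample with rate $p'=p/2$, except with probability $2/m$.

We use the trimming bound of Keshavan, Montanari and Oh [9, Lemma 3.2]. Sample an $n\times n$ matrix $A$ at rate $p'$, fill the other entries with zeros, and zero out the rows and columns with more than $2np'$ samples. With probability at least $1-n^{-3}$, the resulting matrix $\Lambda$ satisfies $\|\Lambda-p'A\|\le C_0\sqrt{np'}\max|A_{ij}|$, where $C_0$ is absolute.

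Apply this to $M$ padded with zero columns to size $n_1\times n_1$. Here $n_1\ge n_2>C$ and $n_1p'\ge C/4$. We obtain $\Lambda$ supported on $\Omega$ with $\|\Lambda-p'M\|\le C_0\alpha\sqrt{p'/n_2}$. Every $H$ in the definition of $\phi$ satisfies

$$p'=\langle\Lambda-p'M,\,H-M\rangle\le C_0\alpha\sqrt{p'/n_2}\,\big(\|H\|_*+\sqrt\rho\big).$$

Hence $\phi+\sqrt\rho\ge\sqrt{p'n_2}/(C_0\alpha)\ge4\sqrt\rho$ for large $C$.

(c) Since $\rho\le n_2$, we have $1\le m\le cd$. For small $c$, Markov's inequality gives $w\le4p/\varepsilon\le1/2$, except with probability $\varepsilon/4$. If $w=0$, then $\phi=0$. Otherwise Chebyshev's inequality gives $B\ge\mathbb EB/2\ge d/(4N)$, except with probability $8/(d-m)\le16c$. For small $c$ we conclude that

$$\phi^2\le n_2\psi^2\le\frac{32\,mn_2}{\varepsilon d}\le\frac\rho4 .$$

By Lemma 5, every solution has Frobenius norm at most $4\eta\le\varepsilon$. ∎

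### F. Proof of Theorem 3

By monotonicity, it suffices to estimate $\phi$ in the Bernoulli model with $m\asymp m_0$.

(a) By (5) and Lemma 7, $\phi\ge L/\|S\|\ge(1-o_P(1))\sqrt{\rho m/m_0}$. Now apply Lemma 5.

(b) The operator $\mathcal P_{\mathcal Q}\mathcal P_\Omega\mathcal P_{\mathcal Q}$ is a sum of independent positive semidefinite operators of norm at most $\ell$, and its mean is $p\mathcal P_{\mathcal Q}$. By the matrix Chernoff inequality [10, Theorem 1.1], its norm exceeds $1/4$ with probability at most $h(4ep)^{1/(4\ell)}$. This tends to zero because $p\to0$ and $\ell=O(1/\log n_1)$.

So w.h.p. $\|\mathcal P_{\mathcal D}\mathcal P_{\mathcal Q}\|\le1/2$, which implies $\mathcal P_{\mathcal D+\mathcal Q}\preceq2(\mathcal P_{\mathcal D}+\mathcal P_{\mathcal Q})$.

Apply Lemma 7 with $a=0$, $b=1$ and any $\vartheta\in(0,1)$. The orthogonal complement of $\mathcal W\cap\mathcal K$ is $\operatorname{span}(M)\oplus(\mathcal D+\mathcal Q)$. By parts (b) and (c) of the lemma, $H=\mathcal P_{\mathcal W\cap\mathcal K}Z_\tau$ is within $o_P(\sqrt{n_2})$ of $Z_\tau$ in Frobenius norm. By (5) and part (a) of the lemma,

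$$L/\phi\ge\langle S,H\rangle/\|H\|_*=\vartheta/f_1+o_P(1)\ge\tau+o_P(1).$$

As $\vartheta\to0$ we have $\tau\to1+\sqrt\gamma$. Therefore $\phi\le(1+o_P(1))\sqrt{\rho m/m_0}$, which is w.h.p. less than $\sqrt\rho$. ∎

### G. Proof of Theorem 4

Write $\mathcal P_{\mathcal Q^\perp}$ as an $N\times N$ matrix. Let $\Gamma$ be its principal submatrix indexed by $\Omega$, and let $\lambda$ be the least eigenvalue of $\Gamma$. The eigenvalues of $\Gamma$ lie in $[0,1]$, so $\lambda\ge\det\Gamma$. The $m\times m$ principal minors of a projection of rank $d$ sum to $\binom dm$. Hence

$$\mathbb E\lambda\ge\binom dm\Big/\binom Nm=1-q(h).$$

If $\lambda>0$, the matrix $X=\mathcal P_{\mathcal Q^\perp}\Gamma^{-1}\mathcal P_\Omega M$ is feasible for (1), and

$$\|X\|_*^2\le n_2\|X\|_F^2=n_2\langle\mathcal P_\Omega M,\Gamma^{-1}\mathcal P_\Omega M\rangle\le n_2w/\lambda .$$

Thus $\lambda\le n_2w/\rho$ whenever $M$ is a solution, while $\lambda\le1$ always. Taking expectations gives

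$$1-q(h)\le\frac{n_2p}{\rho}+\mathbb P\{M\text{ does not solve (1)}\},$$

which is (3).

For the converse, choose a set $J$ of $k$ locations where $M$ is nonzero, and let $E=UV^\top$. Impose

$$X_{ij}=M_{ij}\,\frac{\langle E,X\rangle}{\sqrt\rho}\quad\text{for }(i,j)\in J,\qquad U^\top XV+V^\top X^\top U\in\operatorname{span}(\Sigma).$$

These are $k+r(r+1)/2-1=h$ homogeneous equations satisfied by $M$. If they are dependent, enlarge their span inside $M^\perp$ to dimension $h$.

If $\Omega$ meets $J$, every feasible $X$ has $\|X\|_*\ge\langle E,X\rangle=\sqrt\rho$. Equality forces $u^\top Ev=1$ for each singular pair $(u,v)$ of $X$ with positive singular value. This means that $u=Uz$ and $v=Vz$ for some unit vector $z$. Every minimizer therefore has the form $UAV^\top$ with $A$ symmetric and positive semidefinite. The second group of equations makes $A$ a multiple of $\Sigma$, and $\operatorname{tr}A=\sqrt\rho$ gives $A=\Sigma$. ∎

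## V. Evaluation of the Threshold

### A. Square Matrices

For $\gamma=1$, the variable $s$ has density $\pi^{-1}\sqrt{4-s^2}$ on $[0,2]$. Writing $\tau=2\cos u$, integration gives

$$\theta=\frac{4u-\sin4u}{2\pi}-\frac{8\tau\sin^3u}{3\pi},\qquad f_1=\frac{8\sin^3u}{3\pi}-\frac{\tau(2u-\sin2u)}{\pi}.$$

The following values are computed from these formulas.

| $\tau$ | 2 | 1.5 | 1 | 0.5 | 0.2 |
|---|---|---|---|---|---|
| $h/n^2$ | 0 | 0.052 | 0.253 | 0.589 | 0.831 |
| $m_*/(\rho n)$ | 4 | 2.68 | 1.58 | 0.69 | 0.25 |

At the far end of the range, $\kappa(1,1)=(3\pi/8)^2$.

### B. Tall Matrices

State matrices have many more rows than columns. For $\gamma=0$ we have $s=1$, $\tau=1-\theta$ and $f_1=\theta$. Hence $\kappa=1$ for all $\theta$, and

$$m_*=\frac{\rho}{n_2}\,(N-h).$$

Solving the linear equations alone requires $N-h$ samples. Nuclear norm minimization requires asymptotically the fraction $\rho/n_2$ of that number.

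## VI. Related Work

Exact completion by nuclear norm minimization is due to Candès and Recht [3]. For $n\times n$ matrices of coherence $\mu$, Candès and Tao [4] proved that order $\mu rn\log n$ samples are necessary. Hariri [5] and Yan et al. [6] recently proved that this order is sufficient. The constrained program comes from [1], and [2] proved sufficient conditions for it, all of which require $m\ge2n_1\log n_1$. For bounded $\alpha$ and $\rho$, Theorem 2 needs only $O(n_1)$ samples.

Particular homogeneous structures are known to allow very few samples. Examples are known feature spaces [13] and Hankel structure [14]. They involve nearly $N$ constraints in the regimes where they help most, which is consistent with Theorem 4.

The closest work in method is that of Demanet and Hand [11], who analyze a program of Spielman, Wang and Wright [12]. They recover a sparse vector planted in a random subspace by $\ell_1$ minimization with one coordinate fixed, and find the admissible sparsity up to a logarithmic factor. Lemmas 5 and 6 adapt two of their ideas: comparing the planted element with the cheapest element of the random part, and estimating the latter through nearly Euclidean sections.

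For inhomogeneous Gaussian measurements, sharp thresholds follow from conic geometry and singular value shrinkage [8], [15], [18]. We use the same tools, but our cone also contains the equations imposed by the sampled entries, and Lemma 7(b) handles those. The path expansion in its proof is a variant of the known relation between non-backtracking walks and orthogonal polynomials [17]. The identity for principal minors in Section IV-G is familiar from volume sampling.

Our lower bounds concern program (1) only. For fixed rank, the algebraic algorithm of Johnston, Lovitz and Vijayaraghavan [16] finds a generic planted matrix, up to scale, when $d$ is a small enough constant fraction of $N$.

## VII. Conclusion

Conservation laws can determine a low-rank matrix up to scale while nuclear norm minimization still returns almost zero. For generic laws with $h\gg rn_1$, we located the sample size at which this failure turns into exact recovery. For arbitrary laws, we showed that order $\min\{\rho n_1,N/h\}$ samples are always necessary.

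Three questions remain open. First, we have not determined the threshold for $h=O(rn_1)$, or its constant for square matrices with bounded $\rho$ when $\theta<1$. Second, the state matrix in [2] has 17 columns, sparse constraints and measurements grouped by bus or line. Our thresholds do not cover that setting. Third, we do not know whether another polynomial-time method can succeed with $o(n)$ samples at rank one under $h$ generic laws with $n\ll h\ll n^2$.

## Appendix: Proofs

### 1) Lemma 5

Write a feasible matrix as $X=zM+H$ with $H\in\mathcal K$. Put $H_1=UU^\top HVV^\top$ and $H_2=(I-UU^\top)H(I-VV^\top)$. The matrices $H_1$ and $H-H_2$ have ranks at most $r$ and $2r$, and Frobenius norms at most $\|H\|_F$. Deleting off-diagonal blocks does not increase the nuclear norm, so

$$\|X\|_*\ge\|zM+H_1\|_*+\|H_2\|_*\ge|z|\sqrt\rho+\|H\|_*-3\sqrt r\,\|H\|_F\ge|z|\sqrt\rho+(1-\eta)\|H\|_*. \tag{8}$$

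Feasibility gives $\mathcal P_\Omega H=(1-z)\mathcal P_\Omega M$. Hence $\|H\|_*\ge|1-z|\,\phi$ when $z\ne1$.

Suppose that $(1-\eta)\phi>\sqrt\rho$. If $z\ne1$, then (8) gives $\|X\|_*>(|z|+|1-z|)\sqrt\rho\ge\sqrt\rho$. If $z=1$, it gives $\|X\|_*>\sqrt\rho$ unless $H=0$. So $M$ is the unique solution.

Suppose that $\phi\le(1-\varepsilon)\sqrt\rho$ and that $X$ is a solution. Then $\|X\|_*\le\phi$, and (8) gives

$$|z|\sqrt\rho+(1-\eta)(1-|z|)\phi\le\phi .$$

Therefore $|z|\le\eta\phi/(\sqrt\rho-\phi)\le\eta/\varepsilon$. Also by (8), $\|H\|_*\le2\phi\le2\sqrt r$, so $\|H\|_F\le\eta$. Adding the two bounds gives $\|X\|_F\le2\eta/\varepsilon$. ∎

### 2) Lemma 6

The space $\mathcal K$ is a uniformly random subspace of codimension $h$ in $M^\perp$.

(a) We use Gordon's theorem [18, Theorem 3.2 and Corollary 3.3]. If a closed subset of the unit sphere has Gaussian width $g\le\sqrt{h/2}$, then such a subspace meets it with probability at most $\exp(-(\sqrt{h/2}-g)^2/2)$.

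A standard Gaussian matrix has expected spectral norm at most $2\sqrt{n_1}$. So the set of unit matrices in $M^\perp$ with $\|H\|_*\le\frac18\sqrt{h/n_1}$ has width at most $\sqrt h/4$. The claim follows.

(b) The space $\mathcal W$ has dimension $N-m$. Almost surely $\mathcal K\cap\mathcal W$ has dimension $(d-m)_+$, and by invariance it is uniformly distributed in $\mathcal W$.

On $\mathcal W$ we have $t(H)=\langle A,H\rangle$, where $A=(\mathcal P_\Omega M-wM)/w\in\mathcal W$ and $\|A\|_F^2=(1-w)/w$. Hence $\psi^{-2}=\|\mathcal P_{\mathcal K\cap\mathcal W}A\|_F^2$. This is zero if $w=1$ or $m\ge d$. Otherwise it equals $B(1-w)/w$ with $B\sim\mathrm{Beta}((d-m)/2,\,h/2)$, whose mean and variance are as stated.

(c) We use Milman's form of Dvoretzky's theorem [19]. Let a norm on $\mathbb R^D$ have mean $\mu$ and maximum $\mu'$ on the unit sphere, and put $k=c(\varepsilon)D(\mu/\mu')^2$. On a uniformly random subspace of dimension at most $k$, the norm is within a factor $1\pm\varepsilon$ of $\mu$ times the Euclidean norm, except with probability $2e^{-k}$.

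For the nuclear norm on $M^\perp$, we have $\mu'\le\sqrt{n_2}$. The Marchenko–Pastur theorem gives

$$\mu=\frac{\mathbb E\|\mathcal P_{M^\perp}G\|_*}{\mathbb E\|\mathcal P_{M^\perp}G\|_F}=(\mathbb Es+o(1))\sqrt{n_2}.$$

So $k\asymp N$ for each fixed $\varepsilon$, while $\dim\mathcal K=o(N)$. ∎

### 3) Lemma 7

Call a random matrix *negligible* if its Frobenius norm is $o_P(\sqrt{n_2})$.

*Step 1: norms.* The entries of $S$ are independent and centered, with variances $(1-p)n_2M_{ij}^2$. They are bounded by $\sigma_*=\alpha/\sqrt{pn_1}$, and Assumption 1 gives $\sigma_*^2\log n_1\to0$. For each of $S$, $G$ and $Z$, the variances sum to $1+o(1)$ in every column and to $\gamma+o(1)$ in every row.

We use [20, Theorem 4.9] in the following form. Suppose that $A$ has independent centered entries bounded by $\sigma_*$, with variance sums at most $\sigma_1^2$ in each row and $\sigma_2^2$ in each column. Then for all integers $k\ge1$,

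$$(\mathbb E\|A\|^{2k})^{1/2k}\le N^{1/2k}\big(\sigma_1+\sigma_2+C\sigma_*\sqrt k\big).$$

Choose $\log n_1\ll k\ll\sigma_*^{-2}$. Markov's inequality gives $\|S\|\le1+\sqrt\gamma+o_P(1)$. Also $\|G\|\le3$ w.h.p., so $\|Z\|\le5$ w.h.p. By Chebyshev's inequality,

$$n_2^{-1}\big(\|G\|_F^2,\ \|S\|_F^2,\ \langle G,S\rangle\big)\to(1,1,0)\quad\text{in probability}. \tag{9}$$

Put $v_{ij}=\mathbb EZ_{ij}^2$ and $\xi=24\sigma_*^2\to0$. Since $\sigma_*^2\ge1/n_1$, we have $\mathbb EZ_{ij}^4\le\xi v_{ij}$. All entries of $G$, $S$ and $Z$ have variance at most $\xi$.

*Step 2: a path expansion.* Regard $Z$ as a weighting of the complete bipartite graph on the rows and columns. For a path $\pi$ with distinct vertices, let $Z_\pi$ be the product of its edge weights. For a column vertex $j$, put

$$(Y_k)_{yj}=\sum_{\pi:\,j\to y,\ |\pi|=k}Z_\pi ,$$

where $y$ ranges over rows if $k$ is odd and over columns if $k$ is even. Thus $Y_0=I$ and $Y_1=Z$.

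Products over different edge sets are orthogonal in $L^2$, and the variances at each vertex eventually sum to at most 2. Hence

$$\mathbb E\|Y_k\|_F^2=\sum_{|\pi|=k}\mathbb EZ_\pi^2\le2^kn_2. \tag{10}$$

We claim that, for fixed $k\ge1$ and up to negligible matrices,

$$Z^\top Y_k=Y_{k+1}+Y_{k-1}\ \ (k\text{ odd}),\qquad ZY_k=Y_{k+1}+\gamma Y_{k-1}\ \ (k\text{ even}). \tag{11}$$

The $(y,j)$ entry on the left is a sum over paths $j=y_0,\dots,y_k$ followed by a step to $y$. There are three kinds of terms.

- *The vertex $y$ is new.* These terms sum to $(Y_{k+1})_{yj}$.

- *The last step goes back, so $y=y_{k-1}$.* These terms sum to $\sum_\pi Z_\pi D_\pi$, where $\pi$ runs over paths of length $k-1$ from $j$ to $y$, and $D_\pi=\sum_{z\notin\pi}Z_{yz}^2$. Let $c_k=1$ for odd $k$ and $c_k=\gamma$ for even $k$. The variable $D_\pi$ is independent of $Z_\pi$. Uniformly, its mean is $c_k+o(1)$ and its variance is at most $2\xi$. Two different paths $\pi$ differ in an edge not incident to $y$, so the variables $Z_\pi(D_\pi-c_k)$ are orthogonal. By (10), replacing $D_\pi$ by $c_k$ causes an expected squared Frobenius error of $o(n_2)$.

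- *The last step closes a cycle, so $y=y_l$ with $l\le k-3$.* The walk has $k+1$ distinct edges. Given $j$, each edge set comes from at most two such walks. These terms therefore have expected squared Frobenius norm at most $2k\xi\cdot2^kn_2=o(n_2)$.

This proves (11).

*Step 3: singular values.* Since $\|Z\|\le5$ w.h.p., multiplication by $Z$ or $Z^\top$ preserves negligibility. By induction on $l$, and up to negligible matrices, $(Z^\top Z)^l$ is a linear combination of $Y_0,Y_2,\dots,Y_{2l}$. Likewise $Z(Z^\top Z)^l$ is a linear combination of $Y_1,Y_3,\dots,Y_{2l+1}$. The coefficients depend only on $l$ and $\gamma$.

The matrices $Y_2,Y_4,\dots$ have zero diagonal. So $n_2^{-1}\operatorname{tr}(Z^\top Z)^l$ converges in probability to a number that depends only on $l$ and $\gamma$. The case $Z=G$ and the Marchenko–Pastur theorem identify this number as $\mathbb Es^{2l}$. Hence the empirical law of the singular values of $Z$ converges in probability to the law of $s$. This gives the first two limits in (a).

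*Step 4: long paths do not see the sample.* Let $k\ge3$ be odd. A path of length $k$ from $j$ to $i$ does not use the edge $ij$. So $(Y_k)_{ij}$ is independent of the event $(i,j)\in\Omega$, and

$$\mathbb E\|\mathcal P_\Omega Y_k\|_F^2=p\,\mathbb E\|Y_k\|_F^2=o(n_2). \tag{12}$$

Each of $\langle G,Y_k\rangle$ and $\langle S,Y_k\rangle$ is a sum over cycles of length $k+1$ with one marked edge. Terms from different cycles are orthogonal, and each cycle contributes $k+1$ terms. Therefore

$$\mathbb E\langle G,Y_k\rangle^2,\ \ \mathbb E\langle S,Y_k\rangle^2\le(k+1)\,\xi\,2^kn_2=o(n_2). \tag{13}$$

For every odd $k\ge1$, the entries of $Y_k$ are orthogonal in $L^2$, because the edge set of a path determines its endpoints. For deterministic $\mathcal Q$, this gives

$$\mathbb E\|\mathcal P_{\mathcal Q}Y_k\|_F^2\le\ell\,2^kn_2. \tag{14}$$

*Step 5: conclusion.* Fix $\varepsilon>0$, and choose an odd polynomial $g$ within $\varepsilon$ of $(\,\cdot-\tau)_+$ on $[0,5]$. Let $g(Z)$ be obtained by applying $g$ to the singular values of $Z$. By Step 3, up to a negligible matrix, $g(Z)=\beta Z+R$, where $\beta$ is a constant and $R$ is a fixed finite linear combination of $Y_3,Y_5,\dots$.

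Take the inner product with $Z$ and use (9), (13) and Step 3. This gives $\beta=\mathbb E[sg(s)]$, so $|\beta-\vartheta|\le\varepsilon$. Consequently

$$\|Z_\tau-(\vartheta Z+R)\|_F\le(2\varepsilon+o_P(1))\sqrt{n_2}. \tag{15}$$

The matrix $\vartheta Z+R$ has three properties.

- By (9) and (13), its inner products with $G$ and $S$ are $(\vartheta a+o_P(1))n_2$ and $(\vartheta b+o_P(1))n_2$.
- By (14), its projection onto $\mathcal Q$ is negligible if $\ell\to0$.
- Its projection onto $\mathcal D$ is negligible. Indeed, $\mathcal P_{\mathcal D}S=0$, the matrix $\mathcal P_\Omega R$ is negligible by (12), and $\mathbb E\|\mathcal P_\Omega G\|_F^2=pn_2=o(n_2)$.

Since $\varepsilon$ in (15) is arbitrary, $Z_\tau$ has the same three properties. The first two complete (a) and prove (c). Finally, w.h.p.

$$|\langle Z_\tau,M\rangle|\le\|Z_\tau\|\,\|M\|_*\le5\sqrt\rho=o(\sqrt{n_2}).$$

Since $\mathcal W^\perp=\operatorname{span}(M)\oplus\mathcal D$, this and the third property prove (b). ∎

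### 4) Lemma 8

Condition on $\Omega$. The statistical dimension of $\mathcal C$ is $\delta=n_1\mathbb E_G\,\omega(\mathcal C)^2$. We use the approximate kinematic formula [8, Theorem I] in the space $M^\perp$. For $u>0$, each of the following conclusions holds with probability at least $1-4e^{-u^2/8}$:

- if $\delta\le h-u\sqrt N$, then $\mathcal C\cap\mathcal K=\{0\}$;
- if $\delta\ge h+u\sqrt N$, then $\mathcal C\cap\mathcal K\ne\{0\}$.

The variable $\sqrt{n_1}\,\omega(\mathcal C)$ is a nonnegative 1-Lipschitz function of the standard Gaussian matrix $\sqrt{n_1}\,G$. Its conditional variance is therefore at most 1. Since $\delta\le N$, it follows that

$$\delta/N=\omega(\mathcal C)^2/n_2+o_P(1).$$

Under the two hypotheses of the lemma, respectively, we thus have w.h.p. $\delta\le h-\varepsilon N/2$ or $\delta\ge h+\varepsilon N/2$. Taking $u=\varepsilon\sqrt N/2$ completes the proof. ∎
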